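# From Sufficient to Necessary: A Cubic Scaling Law for Optimizing ReLU Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural fields with sine, sinc, Gaussian or wavelet activations are believed to need less overparameterization than ReLU fields, but the theoretical evidence is a comparison of sufficient conditions. We determine the width that gradient descent actually needs for a shallow ReLU field on $N$ equally spaced points. Width $CN^3$ suffices to fit every signal of norm at most one. At width $cN^3$ there is such a signal whose relative error stays above 99% forever. At the same width and initialization, all four of the other activations fit that signal.

## 1. Introduction

A neural field represents a signal by a network whose input is a low-dimensional coordinate. Saratchandran, Ramasinghe and Lucey [1] asked how such a network must grow with the number $N$ of samples for gradient descent to reach a global minimum. They proposed that the answer depends on the activation and on the initial variance of the output layer. For shallow networks they compared their bounds, of order $N^{3/2}$ and $N$, with Nguyen's $N^2$ bound for ReLU [2], and they tested the comparison by fitting curves in one dimension.

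All of these bounds are sufficient conditions, so they cannot show that one activation needs more parameters than another. There is also reason to expect that ReLU needs few. In one dimension, $O(N)$ ReLU neurons represent every signal, and $O(N\log N)$ make most activation regions free of bad local minima [7].

We show that gradient descent needs far more. Our contributions are:

1. **A lower bound.** On the uniform grid, a ReLU field needs width $\Omega(N^3)$ to fit every signal of norm at most one. The hard signal is chosen before the weights are drawn, and the failure lasts for all time.
2. **A matching upper bound.** Width $O(N^3)$ suffices. More generally, the critical signal norm at width $m$ is $\Theta(m/N^3)$, with no logarithmic gap.
3. **A separation between activations.** With the same signal, width and initialization, gradient descent fails for ReLU and succeeds for each activation studied in [1].

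## 2. Related Work

Convergence theorems for wide networks [2, 3, 5] depend on the smallest eigenvalue $\lambda_*$ of a kernel matrix. Nguyen's condition is $m=\Omega(N^2/\lambda_*^2)$, which is quadratic for high-dimensional inputs. On a one-dimensional grid $\lambda_*\asymp N^{-3}$, and the condition becomes $m=\Omega(N^8)$. The nearly linear parameter count of [6] also requires high-dimensional inputs.

Less is known about necessity. The lower bounds in [5] include limits on kernel-based proofs. Safran, Vardi and Lee [8] show that some overparameterization is necessary in univariate classification, and they ask for stronger lower bounds. Holzmüller and Steinwart [9] prove failure when the biases start at zero, so that all kinks start at the origin.

The closest work is that of Boursier and Flammarion [10]. They give a three-point data set on which gradient flow fails at every width, when both layers start at a small multiple of $m^{-1/2}$. Their insight that nonsmooth dynamics can remove a needed family of neurons underlies our example. So does the observation of Williams et al. [11] that samples attract or repel kinks. In our setting the first layer has unit scale, the initial features have full rank, and almost all neurons barely move. To our knowledge, no superlinear lower bound was previously known on the grid in this setting.

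## 3. Notation

Let $N=2n+1$, $x_i=i/n$ and $\xi_i=(x_i,1)$ for $-n\le i\le n$. A shallow field of width $m$ has outputs
$$f_i=a_0+\sum_{j=1}^m a_j\,\phi(u_j\cdot\xi_i),\qquad u_j\in\mathbb R^2 .$$
We write $|\cdot|$ for the Euclidean norm. All parameters are trained by gradient descent on $\mathcal L=\frac12|f-y|^2$ with a constant learning rate $\eta$. For ReLU we set $\phi'(0)=0$.

Initially $a_0=0$, and the other weights are independent with $a_j\sim\mathcal N(0,\sigma^2)$. The first layer is either *Gaussian*, $u_j\sim\mathcal N(0,I_2)$, or *spherical*, with $u_j$ uniform on the circle of radius $\sqrt2$. In both cases each coordinate has variance one. We consider four regimes.

| Regime | First layer | Output variance | Width |
|---|---|---|---|
| (A) | Gaussian | $\sigma^2\le 2m^{-3/2}$ | $m\ge N^2\log^2N$ |
| (B) | spherical | $\sigma^2\le 2/m$ | $m\ge N^2\log^2N$ |
| (C) | either | $\sigma=0$ | $m\ge N\log^2N$ |
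| (D) | Gaussian | $\sigma^2\le 2/m$ | $m\ge N^3$ |

Regime (A) contains Initialization 1 of [1], with the hidden biases drawn like the weights. Regimes (B) and (D) contain the LeCun and Kaiming output variances.

"W.h.p." means with probability tending to one as $N\to\infty$, uniformly over the regime. "Small enough learning rate" means every $\eta\le\eta_0$, where $\eta_0>0$ may depend on $N$, $m$ and the initial weights.

## 4. Theoretical Scaling Laws

Complete proofs are in the supplementary material.

### 4.1 A scaling law for ReLU networks

**Theorem 4.1 (Necessity).** For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. For each large odd $N$ there is a deterministic $Y\in\mathbb R^N$ with $1\le|Y|\le C_\gamma$ such that, in regimes (A)–(C), a ReLU field trained on $y=(m/n^3)Y$ with a small enough learning rate satisfies w.h.p.
$$|f-y|\ge(1-\gamma)|y|\qquad\text{at every step of gradient descent.}$$

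**Theorem 4.2 (Sufficiency).** There is an absolute constant $c>0$ such that in regimes (A)–(D) the following holds w.h.p. For a small enough learning rate and every $y$ with $|y|\le cm/N^3$, the loss of a ReLU field after $k$ steps satisfies
$$\mathcal L_k\le(1-c\eta m/N^3)^k\,\mathcal L_0 .$$

**Corollary 4.3.** There are absolute constants $c,C>0$ such that, in regimes (A)–(C), gradient descent w.h.p. fits all signals with $|y|\le1$ if $m\ge CN^3$, and w.h.p. fails on one of them if $m\le cN^3$.

**Remark 4.4.** For ReLU, lowering the output variance does not lower the exponent, even when the variance is zero. The failure comes from training the first layer. The initial features have rank $N$ by (6) below, so training only the output layer would reach zero loss.

**Remark 4.5.** The proofs also apply without the output bias. In that case, multiplying the weights by $s$, the signal by $s^2$ and $\eta$ by $s^{-2}$ is a symmetry of the dynamics. With $\sigma=0$ and first-layer variance $s^2$, the threshold is therefore $ms^2\asymp N^3|y|$. In particular, at Xavier's first-layer variance $s^2=2/(m+1)$, failure persists at arbitrarily large width.

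### 4.2 Changing the activation

**Theorem 4.6.** Let $\phi(z)=\phi_0(\omega z)$, where $\phi_0$ is $\sin z$, $\operatorname{sinc}z$, $e^{-z^2/2}$ or the Gabor wavelet $e^{-z^2/2}\cos z$. Let $\omega=CN$ for a large enough constant $C$. Take a Gaussian first layer, $\sigma^2\le2/m$ and $m\ge N^{5/2}\log N$. Then w.h.p., for a small enough learning rate, gradient descent converges to zero loss for every $|y|\le1$.

The proof of Theorem 4.6 follows a standard argument [4]. Combined with Theorem 4.1 in regime (A), it separates ReLU from the other four activations throughout the range $N^{5/2}\log N\le m\le cN^3$.

### 4.3 Analyzing the proof methodology

About $m/N$ kinks lie between consecutive samples. A one-sample feature of height $|y|$ needs a change of slope of order $N|y|$, and hence output weights of order $N^2|y|/m$. At the scale of the grid, kinks travel a whole cell once the output weights reach order $1/N$. The two sizes agree at $m\asymp N^3|y|$.

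The hard signal is a spike $(-1,2,-1)$ on the three central samples, plus a faint low-frequency background. Fitting the spike needs a neuron with *negative* output weight and a kink in $(-1/n,1/n)$. The proof has three steps.

1. The background is learned first, and it makes every output weight near the center positive.
2. The spike then pushes these neurons out of the central interval. Once the interval is empty, the spike contributes nothing to the gradient.
3. The background is matched to the rearranged network, so that no significant force remains to refill the interval.

The last step must hold forever, although neurons at the ends of the interval can re-enter it and be expelled again. We bound the total effect of these returns by a distance argument in the style of Novikoff's perceptron bound [12].

## 5. Conclusion

On a one-dimensional grid, the width at which gradient descent fits all unit-norm signals with a shallow ReLU field is cubic in $N$, although linear width represents them. The dependence on the activation proposed in [1] is therefore a property of training itself.

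## 6. Limitations

We treat shallow fields in one dimension, without positional encoding, trained in full batch with small steps. Theorem 4.1 concerns a worst-case signal. It does not cover a Gaussian first layer with $\sigma^2\asymp1/m$, where rare neurons with small $|u_j|$ can keep a negative output weight. For all signals with entries in $[-1,1]$, our results place the threshold between $N^3$ and $N^{7/2}$. Theorem 4.6 tunes the frequency to the grid, and we do not claim that its exponent is sharp.

# Supplementary Material

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We first fix small constants $0<\delta\le\kappa$, then take $N$ large, and finally take $\eta$ small. Hidden constants do not depend on these choices.

## S1. Rescaling and norms

Let $\rho_j$ be the initial value of $|u_j|$, and put
$$V_j=\frac{nu_j}{\rho_j},\quad A_j=\frac{na_j}{\rho_j},\quad p_j=\frac{n\rho_j^2}{m},\quad F=\frac{n^3f}{m},\quad Y=\frac{n^3y}{m},\quad \tau=\frac{\eta m}{n^3}.$$
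We call $p_j$ the *mass* of neuron $j$. For $q\in\mathbb R^N$ and $V=(w,b)$, define
$$R_q(V)=\sum_iq_i(V\cdot\xi_i)_+,\qquad g_q(V)=\sum_{i:\,V\cdot\xi_i>0}q_i\xi_i .$$
Thus $R_q(V)=g_q(V)\cdot V$. The set $\{i:V\cdot\xi_i>0\}$ is the *pattern* of $V$.

Apart from the output bias, $\langle F,q\rangle=\sum_jp_jA_jR_q(V_j)$. With $r=Y-F$, one step of gradient descent is
$$A_j^+=A_j+\tau R_r(V_j),\qquad V_j^+=V_j+\tau A_jg_r(V_j).\tag{1}$$
Step $k$ occurs at time $k\tau$. For sequences, $\int$ denotes $\tau$ times the sum over the steps under consideration. A superscript $0$ denotes the initial value.

The points $V_j^0$ are uniform on the circle $\Gamma$ of radius $n$. The $2N$ points of $\Gamma$ orthogonal to some $\xi_i$ cut it into arcs of length in $[\frac12,1]$ and two quarter circles, on which all or none of the samples are active. Cut the quarter circles into arcs of length in $[\frac12,1]$ too, and call all the resulting arcs *cells*. With $\ell$ denoting arc length, define
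$$\|q\|^2=\int_\Gamma R_q^2\,d\ell,\qquad \|q\|_g^2=\int_\Gamma|g_q|^2\,d\ell,\qquad [q]=\sup_\Gamma|R_q|+\|q\|_g .$$
Let $U=(n,0)$. Let $\chi\in\mathbb R^N$ equal $(-1,2,-1)$ at $i=-1,0,1$ and vanish elsewhere.

**Lemma S1.**

(a) We have $|q|+\sup|g_q|\lesssim\|q\|_g\lesssim\|q\|$, and
$$\|q\|_g\lesssim|q|^{1/2}\|q\|^{1/2},\qquad [q]\lesssim|q|^{1/4}\|q\|^{3/4}.\tag{2}$$

(b) We have $|R_q(U)-R_q(-U)|\lesssim\|q\|/\sqrt n$ and $|\sum_iq_i|\lesssim[q]/n$.

(c) If $q\perp\chi$, then $\|q\|^2\lesssim\int_{\Gamma\cap\{|b|>5/4\}}R_q^2\,d\ell$.

*Proof.* Primes denote derivatives in arc length, so $|g_q|^2=R_q'^2+R_q^2/n^2$. On a cell $I$, with $\ell$ measured from an endpoint, $R_q$ is a combination of $\cos(\ell/n)$ and $n\sin(\ell/n)$. These converge uniformly to $1$ and $\ell$. Hence, for any subarc $J\subset I$ of length at least $\frac12$,
$$\sup_IR_q^2+|g_q|_I|^2\lesssim\int_JR_q^2\,d\ell.\tag{3}$$

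(a) The jumps of $g_q$ between cells are $\pm q_i\xi_i$. Together with (3), this gives the first chain of inequalities.

At the two points $\pm P_i\in\Gamma$ orthogonal to $\xi_i$, the derivative $R_q'$ jumps by $q_i|\xi_i|$. Elsewhere $R_q''=-R_q/n^2$. Integration by parts gives
$$\|q\|_g^2=2n^{-2}\|q\|^2-\sum_iq_i|\xi_i|\big(R_q(P_i)+R_q(-P_i)\big)\lesssim|q|\,\|q\|,$$
where we used (3) and the trivial bound $\|q\|\lesssim n^2|q|$. Since $R_q$ vanishes on a quarter circle, $\sup_\Gamma R_q^2\le2\|q\|\|q\|_g$. This proves (2).

(b) On the fully active quarter circle, $R_q(V)=G\cdot V$ with $G=\sum_iq_i\xi_i$. So $|G|\lesssim n^{-3/2}\|q\|$ and $|G|\lesssim[q]/n$. Now use $R_q(U)-R_q(-U)=G\cdot U$ and $G_2=\sum_iq_i$.

(c) The numbers $\alpha_i=R_q(n,-i)$ have second differences $q_i$. Hence $q\perp\chi$ gives $6\alpha_0=4(\alpha_1+\alpha_{-1})-\alpha_2-\alpha_{-2}$. By (3), the stated integral controls $\alpha_{\pm1}$ and $\alpha_{\pm2}$. It therefore controls $\alpha_0$, and by linearity $R_q$ on the cells between these points. The same argument applies near $-U$. ∎

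**The gap.** Say that $V$ is *in the gap* if some but not all of the samples $-1,0,1$ are active, and let $\iota(V)$ be the indicator of this event. Put $H(V)=|w|/n-|b|$. Then $H>0$ implies $\iota=1$, and $\iota=1$ implies $H\ge0$. With the convention $\operatorname{sgn}0=-1$, direct calculation gives
$$R_\chi(V)=-H(V)_+,\qquad g_\chi(V)=\iota(V)\big(-\operatorname{sgn}(w)/n,\ \operatorname{sgn}b\big).\tag{4}$$

We treat two settings together.

* **Setting I** (Theorem 4.2). Let $E=\mathbb R^N$ and $e=r$. All terms below that involve the gap, $\varepsilon$ or $\beta$ are omitted.
* **Setting II** (Theorem 4.1). Let $E=\chi^\perp$ and $Y=Y^\circ+\varepsilon\chi$, with $Y^\circ\in E$ and $\varepsilon\ge1/\kappa$. Write $r=e+\beta\chi$ with $e\in E$.

Let $\|x\|_*$ and $[x]_*$ be the suprema of $\langle x,q\rangle$ over $q\in E$ with $\|q\|\le1$ and $[q]\le1$ respectively. By Lemma S1, $\|x\|_*\lesssim[x]_*\lesssim|x|$.

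## S2. The network at initialization

Call neuron $j$ *regular* if $|A_j^0|\le\delta$, and *exceptional* otherwise. Split each cell into equal arcs of length in $[\delta/2,\delta]$.

**Lemma S2.** In regimes (A)–(D) the following hold w.h.p.

1. Each of these arcs $J$ carries regular neurons of total mass $(1+O(\delta))|J|/\pi$.
2. $n/m+\sum_{j\text{ exceptional}}p_j(1+|A_j^0|)^2\le\delta^2$.
3. $\|F^0\|_*\le\delta$.
4. In regimes (A)–(C), every exceptional neuron has $|b_j^0|\ge2+|A_j^0|$.

*Proof.* In (C) there are no exceptional neurons. In (B) there are none w.h.p., since $n\sigma\sqrt{\log m}\to0$.

For a Gaussian first layer, $\mathbb P(\rho_j<t)\le t^2/2$, and $V_j^0$ is independent of $(a_j,\rho_j)$. Since $p_j(A_j^0)^2=n^3a_j^2/m$, the sum in item 2 has expectation $O(\delta^{-4}n^5\sigma^4)$. This tends to zero in (A) and (D).

Also $\mathbb P(|A_j^0|>t)\le n^2\sigma^2/t^2$ and $\mathbb P(|b_j^0|\le t)\lesssim t/n$. So the expected number of violations of item 4 is $O(\delta^{-2}mn\sigma^2)$, which tends to zero in (A).

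The total mass on $J$ has mean $|J|/\pi$. By Bernstein's inequality it deviates from this by more than $\delta^2$ with probability at most $2e^{-c\delta^4m/n}$. A union bound and item 2 give item 1.

For item 3, let $\psi(V)=((V\cdot\xi_i)_+)_i$ and $\Sigma=\int_\Gamma\psi\psi^Td\ell$. Then $\|x\|_*^2\le x^T\Sigma^{-1}x$ and $\int_\Gamma\psi^T\Sigma^{-1}\psi\,d\ell=N$. Since $F^0=(n^2/m)\sum_j\rho_ja_j\psi(V_j^0)$, we get $\mathbb E\|F^0\|_*^2\lesssim n^4\sigma^2/m\to0$. ∎

Sections S3–S6 are deterministic and assume these events. Sums over $j$ now run over regular neurons, and $\|\nu\|_p^2=\sum_jp_j|\nu_j|^2$.

In Setting II, let $\mathcal W$ be the set of regular neurons with $|b_j^0|\le\frac54$. Its mass is $O(1)$. In Setting I let $\mathcal W=\emptyset$. Define
$$\tilde g_j(q)=\sup\{|g_q(V)|:|V-V_j^0|\le3\}.$$
Item 1, inequality (3) and Lemma S1(c) give
$$\|\tilde g(q)\|_p\lesssim\|q\|_g,\tag{5}$$
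$$\Big|\sum_jp_jR_q(V_j^0)R_{q'}(V_j^0)-\frac1\pi\int_\Gamma R_qR_{q'}\,d\ell\Big|\lesssim\delta\|q\|\|q'\|,\tag{6}$$
$$\sum_{j\notin\mathcal W}p_jR_q(V_j^0)^2\gtrsim\|q\|^2\qquad(q\in E).\tag{7}$$

## S3. Estimates along the trajectory

The next three lemmas apply as long as the following conditions hold. We maintain them by induction wherever the lemmas are used.

> **(H)** Measured from time zero, $\int[e]\lesssim1$ and $\int\|e\|_g\lesssim\sqrt\kappa$. Regular neurons satisfy $|A_j|\lesssim1$ and $|V_j-V_j^0|\le3$, and those outside $\mathcal W$ satisfy $|V_j-V_j^0|\le\frac18$.

**Lemma S3.** In Setting II, only neurons of $\mathcal W$ enter the gap, and $\beta=\varepsilon+O(1)$. In both settings, the exceptional neurons and the output bias change $F$ in one step by a vector of $[\cdot]_*$-norm $O(\delta\tau[e])$.

*Proof.* Regular neurons outside $\mathcal W$ have $|b|\ge\frac98>|w|/n$, so they are not in the gap.

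For an exceptional neuron put $\zeta=|A|+|V|/n$. Until it enters the gap, (1) gives $\zeta^+\le(1+O(\tau[e]))\zeta$. Hence $\zeta\lesssim1+|A^0|$, and its displacement is $O(\sqrt\kappa(1+|A^0|))$. By item 4 of Lemma S2 it never enters the gap. Its contribution to the change of $\langle F,q\rangle$ is $O(\tau p_j\zeta^2[e][q])$.

Since $\sum_i\chi_i=0$, the output bias contributes $\tau(n^3/m)(\sum_ie_i)(\sum_iq_i)$. By Lemma S1(b) this is $O(\tau(n/m)[e][q])$. Now apply item 2 of Lemma S2.

Finally, $\beta=\varepsilon+\frac16\sum_{j\in\mathcal W}p_jA_jH(V_j)_+=\varepsilon+O(1)$. ∎

Fix base points $V_j^\star$ within distance 3 of $V_j^0$. Define positive semidefinite operators on $E$ by
$$\langle K^\star q,q'\rangle=\sum_jp_jR_q(V_j^\star)R_{q'}(V_j^\star),\qquad\langle Mq,q'\rangle=\sum_jp_jA_j^2\,g_q(V_j)\cdot g_{q'}(V_j).$$
The operator $M$ depends on the step, and $[Mq]_*\lesssim[q]$ by (5). A neuron *switches* in a step if its pattern changes.

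**Lemma S4.** Suppose $V_j$ and $V_j^+$ are within $\nu_j$ of $V_j^\star$. Then $e^+=e-\tau(K^\star+M)e+\tau\varphi$, where for $q\in E$
$$|\langle\varphi,q\rangle|\lesssim(\delta+\|\nu\|_p)[e][q]+\sum_{j\text{ switches}}p_j\tilde g_j(e)\tilde g_j(q)+\varepsilon[q]\sum_jp_j\iota(V_j).\tag{8}$$

*Proof.* A regular neuron changes $\langle F,q\rangle$ by $p_j$ times
$$(A^+-A)R_q(V^+)+A\big(R_q(V^+)-R_q(V)\big).$$
Insert (1). By (4), the terms containing $\beta$ are $O(\tau\varepsilon\iota(V)[q])$.

The rest of the first summand is
$$\tau R_e(V^\star)R_q(V^\star)+O\big(\tau\nu_j(\tilde g_j(e)[q]+[e]\tilde g_j(q))\big).$$
The rest of the second is $\tau A^2g_e(V)\cdot g_q(V)$, with an error $O(\tau\tilde g_j(e)\tilde g_j(q))$ if the neuron switches. Sum over $j$ using Cauchy–Schwarz and (5), and add the contribution from Lemma S3. ∎

**Lemma S5.** Let $\vartheta\ge\kappa$. On an interval of steps, suppose $\int\|e\|_g\lesssim\vartheta$, and suppose a neuron of $\mathcal W$ has $A\ge\frac12$ throughout and starts with $H_+\lesssim\vartheta$. Let $T$ be the time it spends in the gap. Then $H_+\lesssim\vartheta$ throughout and $\varepsilon T\lesssim\vartheta$. Moreover, $V$ moves by $O(\vartheta)$ in total, and the term $\beta R_\chi$ changes $A$ by $O(\vartheta^2)$ in total.

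*Proof.* By (4), in each step that starts in the gap, the $\chi$-part of the update lowers $H$ by $\tau\beta A(1+n^{-2})\asymp\tau\varepsilon$ and moves $V$ by a comparable amount. The $e$-parts move $V$, and hence $H$, by $O(\vartheta)$ in total. So $H_+\lesssim\vartheta$ throughout.

At the start of the last step in the gap we still have $H\ge0$. Therefore $\varepsilon T\lesssim\vartheta+\tau\varepsilon\lesssim\vartheta$. The remaining claims follow. ∎

The next lemma is a smoothing estimate for linear systems. Its constants do not depend on $N$, which is why the theorems lose no logarithms.

**Lemma S6.** Let $K^\star$ be symmetric with $\langle K^\star q,q\rangle\asymp\|q\|^2$ on $E$. Let $M_k\succeq0$ satisfy $\|M_kq\|_*\lesssim[q]$, and let $\tau$ be small. If
$$x_{k+1}=x_k-\tau(K^\star+M_k)x_k+\tau\varphi_k,$$
then for every $S\subset\{0,\dots,k\}$,
$$\tau\sum_{l\in S}[x_l]\lesssim\min\{1,(\tau|S|)^{1/8}\}\Big(\|x_0\|_*+\tau\sum_{l<k}\|\varphi_l\|_*\Big).$$

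*Proof.* Put $t_l=(l+1)\tau$. By superposition, it suffices to prove $[x_l]\lesssim t_l^{-7/8}e^{-ct_l}$ when $\varphi=0$ and $\|x_0\|_*=1$.

Let $G=I-\tau K^\star$. The spectral theorem gives $|G^lx|\lesssim t_l^{-1/2}\|x\|_*$ and $\|G^lx\|\lesssim t_l^{-1}\|x\|_*$. By (2), $[G^lx]\lesssim t_l^{-7/8}\|x\|_*$. Variation of constants then gives
$$[x_l]\lesssim t_l^{-7/8}+\tau\sum_{i<l}t_{l-1-i}^{-7/8}[x_i].$$
Since $\tau\sum_{i<l}t_{l-1-i}^{-7/8}t_i^{-7/8}\lesssim t_l^{-3/4}$, induction gives $[x_l]\lesssim t_l^{-7/8}$ for $t_l\le3t_*$, where $t_*$ is a small absolute constant.

In particular $|x_l|\lesssim1$ at time $t_*$. Since $K^\star+M_l\succeq cI$, we have $|x_l|\lesssim e^{-ct_l}$ from then on. For $t_l>3t_*$, apply the short-time bound starting at time $t_l-t_*$, and use $\|x\|_*\lesssim|x|$. ∎

## S4. Small residuals stay small

**Proposition S7.** Suppose (H) holds up to some step, marked $\star$, at which

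* $\|e^\star\|_*\lesssim\kappa$;
* regular neurons outside $\mathcal W$ have $|V_j^\star-V_j^0|\lesssim\kappa$;
* neurons of $\mathcal W$ have $A_j^\star\ge1$, $H(V_j^\star)_+\lesssim\kappa$, $|b_j^\star|\le\frac32$ and $|V_j^\star-V_j^0|\le2$.

If $\kappa$ is small enough, then (H) holds forever, and each regular $(A_j,V_j)$ stays within $O(\kappa)$ of $(A_j^\star,V_j^\star)$.

*Proof.* All integrals in this proof start at $\star$. We use Lemma S4 with base points $V_j^\star$. By (5)–(7), $\langle K^\star q,q\rangle\asymp\|q\|^2$ on $E$, and the lower bound already holds for the sum over $j\notin\mathcal W$.

Let $P=C_1\kappa$, with $C_1$ a large constant and $\kappa$ so small that $P\le\sqrt\kappa$. Hidden constants below do not depend on $C_1$. We prove by induction that
$$\|e^\star\|_*+\int\|\varphi\|_*\le P.\tag{9}$$
Assume (9) for the steps before $k$. From now on, integrals include step $k$. Lemma S6 gives $\int[e]\lesssim P$.

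*Step 1: movement.* Let $T_j$ be the time neuron $j$ spends in the gap, and let $\nu_j$ be its largest distance from $V_j^\star$ up to step $k+1$. By (1), (5) and Lemma S5,
$$|A_j-A_j^\star|+\nu_j+\varepsilon T_j\lesssim P,\qquad\|\nu\|_p\lesssim P.$$
In particular (H) persists, and $A_j\ge A_j^\star/2$ on $\mathcal W$.

A neuron outside $\mathcal W$ can switch only if it started within $O(P)$ of a cell boundary. Call this set of neurons $\mathcal B$. It has mass $O(P)$ in each cell, so
$$\sum_{j\in\mathcal B}p_j\tilde g_j(q)^2\lesssim P\|q\|_g^2.\tag{10}$$

A neuron of $\mathcal W$ keeps the signs of $w$ and $b$, and has one fixed pattern whenever it is outside the gap. Let $S_j$ be the set of steps that it starts or ends in the gap. Then $\tau|S_j|\lesssim1/\varepsilon\le\kappa$, so Lemma S6 gives
$$\int_{S_j}[e]\lesssim\kappa^{1/8}P.\tag{11}$$

Put $\mathcal T=\sum_jp_j\varepsilon T_j$. Inserting these bounds in (8) gives
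$$\int\|\varphi\|_*\lesssim\kappa^{1/8}P+\mathcal T.\tag{12}$$

*Step 2: time in the gap is controlled by net distance.* Let $\theta=(A_j,V_j)_j$, $D=\|\theta_{k+1}-\theta^\star\|_p$ and $Z=\int e$. For $j\notin\mathcal W$, the net change of $A_j$ is $R_Z(V_j^\star)+O(P\int\tilde g_j(e))$. Taking the $\|\cdot\|_p$ norm over these neurons gives
$$\|Z\|\lesssim D+P^2.\tag{13}$$

For $j\in\mathcal W$, the $\chi$-parts of the updates all move $b_j$ in the same direction, by a total of order $\varepsilon T_j$. By (11), the $e$-parts of the updates of $V_j$ sum to $A_j^\star g_Z+O(\kappa^{1/8}P)$, where $g_Z$ is evaluated on the neuron's pattern outside the gap. Hence
$$\varepsilon T_j\lesssim|V_{j,k+1}-V_j^\star|+\|Z\|+\kappa^{1/8}P.$$
Since $\mathcal W$ has bounded mass,
$$\mathcal T\lesssim D+\kappa^{1/8}P.\tag{14}$$

*Step 3: the net distance is small.* The squared step lengths sum to at most $\tau$ times a constant depending only on $N$, $m$, $\varepsilon$ and the initial weights. For small $\tau$ this is at most $\kappa^2$. Expanding $D^2$ along the trajectory therefore gives
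$$\tfrac12D^2\le\kappa^2+\int\sum_jp_j\Big((A_j-A_j^\star)R_r(V_j)+A_jg_r(V_j)\cdot(V_j-V_j^\star)\Big).$$

Split $r=e+\beta\chi$ and drop the index $j$. By (4), the $\chi$-part of the bracket is
$$\beta\iota(V)\big(AH(V^\star)-(2A-A^\star)H(V)\big)\le O(\kappa)\,\varepsilon\iota(V).$$
Its total contribution is at most $O(\kappa P)$.

The $e$-part of the bracket equals
$$\big(AR_e(V)-A^\star R_e(V^\star)\big)+(A-A^\star)g_e(V)\cdot(V-V^\star)+A^\star\big(g_e(V^\star)-g_e(V)\big)\cdot V^\star.$$
By Lemma S3, the first terms sum to $\langle e^\star-e,e\rangle+O(\delta P[e])$. They contribute at most $\langle e^\star,Z\rangle+O(\delta P^2)$. The second terms contribute $O(P^3)$.

The third term is $O(\nu_j\tilde g_j(e))$, and it vanishes when $V$ and $V^\star$ have the same pattern. The patterns can differ in three cases:

* If $j\in\mathcal B$, the total contribution is $O(P^{5/2})$ by (10).
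* If $j\in\mathcal W$ and $V$ is in the gap, it is $O(\kappa^{1/8}P^2)$ by (11).
* If $j\in\mathcal W$ and only $V^\star$ is in the gap, the patterns differ in one sample $i$, and $|V^\star\cdot\xi_i|=H(V^\star)\lesssim\kappa$. The contribution is $O(\kappa P)$.

Altogether $D^2\lesssim\kappa\|Z\|+\kappa P+\kappa^{1/8}P^2$. With (13), this gives $D\lesssim\sqrt{\kappa P}+\kappa^{1/16}P$.

By (12) and (14), the left side of (9), now including step $k$, is $O(\kappa+\sqrt{\kappa P}+\kappa^{1/16}P)$. This is at most $P$ when $C_1$ is large and $\kappa$ is small. The induction closes, and Step 1 gives the conclusion. ∎

**Proof of Theorem 4.2.** Work in Setting I, with $\delta=\kappa$ a small absolute constant. If $|Y|\le\kappa$, then $\|e^0\|_*\lesssim\kappa$, and Proposition S7 applies at step zero. By (8) and (10), $[\varphi]_*\lesssim\kappa[e]$ at every step. Hence, for small $\tau$,
$$|e^+|^2\le|e|^2-2\tau\big(c\|e\|^2-O(\kappa)[e]^2\big)+|e^+-e|^2\le(1-c'\tau)|e|^2.$$
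Undoing the rescaling proves the theorem. ∎

## S5. The hard signal

We now work in Setting II. Let $\Lambda$ be a large constant, and set
$$\kappa=\Lambda^{-1/16},\qquad\delta=\Lambda^{-1},\qquad t_0=\Lambda^{-1/2}=\kappa^8.$$
Define a symmetric operator $K$ on $E$ by $\langle Kq,q\rangle=\|q\|^2/\pi$. Define $\psi_0\in E$ by $\langle\psi_0,q\rangle=R_q(U)$. By (2),
$$[q]\lesssim\lambda^{3/8}|q|\qquad\text{or}\qquad[q]\lesssim\lambda^{-1/8}\|q\|\tag{15}$$
when $q$ is spanned by eigenvectors of $K$ with eigenvalues at most $\lambda$ or at least $\lambda$, respectively. Let $Q_-$, $Q$ and $Q_+$ be the spectral projections of $K$ for $[0,\Lambda)$, $[\Lambda,C_0\Lambda]$ and $(C_0\Lambda,\infty)$.

**Lemma S8.** For a suitable absolute constant $C_0$, we have $|Q\psi_0|\gtrsim\Lambda^{3/8}$.

*Proof.* Fix a smooth compactly supported function $h$ equal to 1 near zero, and let $L=C_2\Lambda^{1/4}$. Let $q_i$ be the second difference of $h(i/L)$. Then $q\in E$, and $R_q(w,b)$ is $|w|/n$ times the piecewise linear interpolant of $i\mapsto h(i/L)$, evaluated at $-nb/w$. Thus $R_q(U)=1$, $|q|\lesssim L^{-3/2}$ and $\|q\|\lesssim L^{1/2}$.

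By (15), $[Q_-q]\lesssim C_2^{-3/2}$ and $[Q_+q]\lesssim C_2^{1/2}C_0^{-1/8}$. Choose $C_2$ and then $C_0$ so that both are at most $\frac14$. Then $\frac12\le\langle\psi_0,Qq\rangle\le|Q\psi_0||q|$. ∎

Set $B=200C_0$ and
$$z=\frac{B\,Q\psi_0}{|Q\psi_0|^2},\qquad\varrho(t)=\langle\psi_0,e^{-tK}Kz\rangle,\qquad\varepsilon=\tfrac12\varrho(0).$$
Then $R_z(U)=B$, $|z|\lesssim\Lambda^{-3/8}$, $\|z\|_g\lesssim\Lambda^{-1/8}$ and $\|z\|\lesssim\Lambda^{1/8}$.

Moreover $\varrho(t)=B\int\lambda e^{-t\lambda}d\mu(\lambda)$ for a probability measure $\mu$ on $[\Lambda,C_0\Lambda]$. Consequently
$$\varrho>0,\qquad\int_0^\infty\varrho\,dt=B,\qquad\Lambda\le\varepsilon\lesssim\Lambda,\qquad\varrho(t)\ge1.9\varepsilon\ \text{ for }\varepsilon t\le3.\tag{16}$$

We next account for the neurons that will leave the gap. For $H\in[-1,1]$, let $X(s)$ solve
$$X''=\varrho(s/\varepsilon)/\varepsilon-(H-X)_+,\qquad X(0)=X'(0)=0,\tag{17}$$
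and put $\Delta(H)=\int_0^2(H-X(s))_+\,ds$. The function $\Delta$ is Lipschitz with an absolute constant, takes values in $[0,2]$, and vanishes for $H\le0$.

For $V\in\Gamma$ in the gap, let $\hat V$ be the nearest endpoint of its arc of the gap. For other $V\in\Gamma$, let $\hat V=V$. Define $v\in E$ by
$$\langle v,q\rangle=\frac1\pi\int_{\Gamma\cap\text{gap}}\Big(BR_q(V)-\big(B-\Delta(H(V))\big)R_q(\hat V)\Big)d\ell.$$
Clearly $[v]_*\lesssim1$. By (15) and duality,
$$|Q_-v|\lesssim\Lambda^{3/8},\qquad\|v-Q_-v\|_*\lesssim\Lambda^{-1/8}.\tag{18}$$

The signal is
$$Y=Y^\circ+\varepsilon\chi,\qquad Y^\circ=Kz-Q_-v.$$
It depends only on $N$ and $\Lambda$. We have $|Y^\circ|\lesssim\Lambda^{5/8}$ and $1\le|Y|\lesssim\Lambda$.

## S6. Emptying the gap

**Proposition S9.** For this signal, the hypotheses of Proposition S7 hold at step $\lfloor t_0/\tau\rfloor$.

*Proof.* We compare $e_k$ with $\bar e_k=(I-\tau K)^kKz$. The spectral support of $z$ and (2) give
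$$\int\|\bar e\|_g\lesssim\Lambda^{-1/8},\qquad\int[\bar e]\lesssim1,\qquad\int\|\bar e\|\lesssim\Lambda^{1/8}.$$
Put $d=e-\bar e$, and let $\vartheta=\kappa+\int[d]$, summed over the steps before the current one. We show by induction up to time $t_0$ that $\vartheta\lesssim\kappa$. In the induction step we only assume $\vartheta\le\sqrt\kappa$, which gives $\int[e]\lesssim1$ and $\int\|e\|_g\lesssim\vartheta$.

*Step 1: the neurons.* A regular neuron outside $\mathcal W$ has $|A|\lesssim1$ and moves by $O(\vartheta)$, so it does not enter the gap.

Now consider a neuron of $\mathcal W$. It stays within distance 4 of $\pm U$. By Lemma S1(b), $R_e(V)$ differs from $\varrho(t)$ by
$$O\big([d]+\|\bar e\|_g+\|\bar e\|/\sqrt n\big)$$
plus a discretization error that vanishes with $\tau$. The integral of this difference is $O(\vartheta)$.

Use the time variable $s=\varepsilon t$, and first let $s\le2$. Since $\beta H_+\le1.1\varepsilon$, equations (1) and (16) give
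$$0.8s-O(\vartheta)\le A\lesssim1.$$
Let $X_k=\varepsilon\tau\sum_{l<k}A_l$. Until the neuron first lies outside the gap, (4) gives $H=H^0-X+O(\vartheta)$. Afterwards, both $H$ and $H^0-X$ remain at most $O(\vartheta)$. Indeed, only the $e$-part of the update and the steps with $A<0$ can increase them, and the total effect of these is $O(\vartheta)$. Hence
$$H_+=(H^0-X)_++O(\vartheta).$$

It follows that $(X,A)$ obeys the Euler scheme for (17), with parameter $H^0$ and total error $O(\vartheta)$. Also $X\ge1.6-O(\vartheta)>H^0$ at $s=2$. By Grönwall's inequality, at $s=2$,
$$H_+\lesssim\vartheta,\qquad A=\int_0^t\varrho-\Delta(H^0)+O(\vartheta)\ge1.5.\tag{19}$$
Since $\varrho>0$, Lemma S5 shows inductively that (19) persists up to time $t_0$. The total time $T$ in the gap satisfies $\varepsilon T\lesssim1$.

A neuron that has been in the gap has $H\ge-O(\vartheta)$ afterwards. The coordinate $w$ changes by $O(\vartheta)$, and $|b|$ decreases by $O(\vartheta)$ in total. Therefore, for $s\ge2$,
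$$V=\hat V^0+O(\vartheta)\qquad\text{unless }|b^0|\lesssim\vartheta.\tag{20}$$
In the excluded case, $V$ is within $O(\vartheta)$ of one of the two endpoints of its arc. These bounds maintain (H).

*Step 2: closing the induction.* Apply Lemma S4 with base points $V_j^0$, and call the resulting operator $K^0$. Then
$$d^+=d-\tau K^0d+\tau(\varphi-Me)+\tau(K-K^0)\bar e.$$
Here $\|\nu\|_p\lesssim1$. By (8), (6), (18) and item 3 of Lemma S2,
$$\int[\varphi-Me]_*\lesssim1,\qquad\int\|(K-K^0)\bar e\|_*\lesssim\kappa,\qquad\|d_0+v\|_*\lesssim\kappa.\tag{21}$$
Lemma S6 with $M_k=0$ now gives $\int[d]\lesssim t_0^{1/8}=\kappa$, including the current step. This closes the induction.

At the final step $\star$, Step 1 gives all the hypotheses on the neurons. It also gives $A_j^\star=B-\Delta(H(V_j^0))+O(\kappa)$ on $\mathcal W$. It remains to bound $\|e^\star\|_*$.

*Step 3: the accumulated residual.* Let $Z=\int e$, summed up to $\star$. We claim that $\|Z-z\|\lesssim\kappa$. First, $\|\int\bar e-z\|\lesssim\Lambda^{1/8}e^{-\sqrt\Lambda}$.

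Next, with $G=I-\tau K^0$ and $k$ the final step,
$$K^0\int d=(I-G^k)d_0+\tau\sum_{l<k}(I-G^{k-1-l})\big(\varphi_l-M_le_l+(K-K^0)\bar e_l\big).$$
For $l\tau\le t_0$, the spectral theorem gives $|(I-G^l)q|\lesssim t_0^{1/2}\|q\|$ and $\|(I-G^l)q\|\lesssim\|q\|$. By (2) and duality,
$$\|(I-G^l)x\|_*\lesssim\min\{\|x\|_*,\ \kappa[x]_*\}.$$
Together with (21) and $[v]_*\lesssim1$, this yields $\|\int d\|\lesssim\|K^0\int d\|_*\lesssim\kappa$. The claim follows.

*Step 4: the output.* Let $q\in E$ with $\|q\|\le1$. By Lemmas S2 and S3,
$$\langle F^\star,q\rangle=\sum_jp_j\big(A_j^\star R_q(V_j^\star)-A_j^0R_q(V_j^0)\big)+O(\delta).$$

For $j\notin\mathcal W$, put $\nu_j=\int\tilde g_j(e)$, so that $\|\nu\|_p\lesssim\kappa$. For these neurons the bracket equals
$$R_Z(V_j^0)R_q(V_j^0)+O\big(\nu_j^2+\nu_j\tilde g_j(q)\big).$$
The errors sum to $O(\kappa)$. By Step 3, replacing $Z$ by $z$ costs another $O(\kappa)$.

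For $j\in\mathcal W$, the bracket equals $(B-\Delta(H(V_j^0)))R_q(\hat V_j^0)+O(\kappa)$ by (20), except on a set of mass $O(\kappa)$ where it is $O(1)$. Also $R_z(V_j^0)=B+O(\kappa)$ on $\mathcal W$.

Add and subtract $\sum_{j\in\mathcal W}p_jR_z(V_j^0)R_q(V_j^0)$, and replace sums by integrals using (6) and item 1 of Lemma S2. The result is
$$\langle F^\star,q\rangle=\langle Kz-v,q\rangle+O(\kappa).$$
Hence $\langle e^\star,q\rangle=\langle v-Q_-v,q\rangle+O(\kappa)=O(\kappa)$ by (18). ∎

**Proof of Theorem 4.1.** By Propositions S9 and S7, condition (H) holds at every step. Lemma S3 then gives
$$|r|\ge\sqrt6\,|\beta|\ge\sqrt6\,(\varepsilon-O(1)).$$
On the other hand, $|Y|^2=6\varepsilon^2+O(\Lambda^{5/4})$ and $\varepsilon\ge\Lambda$. Taking $\Lambda$ large in terms of $\gamma$ gives $|r|\ge(1-\gamma)|Y|$ at every step. ∎

## S7. Proof of Theorem 4.6

We return to the original variables. For $u=(w,b)\sim\mathcal N(0,I_2)$, let $\psi(u)=(\phi_0(\omega u\cdot\xi_i))_i$ and $\lambda=\lambda_{\min}(\mathbb E\psi\psi^T)$.

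For the sine,
$$\mathbb E\psi_i\psi_l=\tfrac12\big(e^{-\omega^2|\xi_i-\xi_l|^2/2}-e^{-\omega^2|\xi_i+\xi_l|^2/2}\big).$$
Diagonal dominance gives $\lambda\ge\frac14$, and trivially $\mathbb E|\psi|^2\le N$.

The other three activations satisfy $|\phi_0(z)|\lesssim1/(1+|z|)$, so $\mathbb E|\psi|^2\lesssim N/\omega\lesssim1$. Their Fourier transforms are bounded away from zero on an interval. For $|q|=1$ and $w\in[1,2]$, Plancherel's theorem gives
$$\int_{\mathbb R}\langle q,\psi(w,b)\rangle^2db=\frac1{2\pi\omega}\int|\hat\phi_0(\zeta)|^2\Big|\sum_lq_le^{\mathrm i\zeta\omega wl/n}\Big|^2d\zeta\gtrsim\frac1\omega,$$
because that interval contains a full period of the trigonometric sum once $C$ is large. For $b_0\ge4$, the range $|b|\ge b_0$ contributes $O(N/(\omega^2b_0))$. This is at most half of the lower bound when $b_0$ is a large constant. The Gaussian density is bounded below on $[1,2]\times[-b_0,b_0]$, so $\lambda\gtrsim1/N$.

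By Markov's inequality, the initial output satisfies $|f^0|^2\le\mathbb E|\psi|^2\log N$ w.h.p. For all four activations, the width assumption therefore gives
$$\omega\sqrt N\,|f^0-y|=o(m\lambda).\tag{22}$$

Let $\Psi$ be the $N\times m$ feature matrix. The matrix Chernoff bound [13] states that for $m$ i.i.d. positive semidefinite $N\times N$ matrices of norm at most $L$ and mean at least $\lambda I$, the sum has an eigenvalue below $m\lambda/2$ with probability at most $Ne^{-m\lambda/(8L)}$. Here $L=N$, so w.h.p. $\sigma_{\min}(\Psi)^2\ge m\lambda/2$ at initialization.

The matrix $\Psi$ is $O(\omega\sqrt N)$-Lipschitz in the parameters. Hence $|\nabla\mathcal L|^2\gtrsim m\lambda\mathcal L$ on a ball of radius $c\sqrt{m\lambda}/(\omega\sqrt N)$ around the initialization. The loss is smooth, so for small $\eta$ each step from this ball lowers it by at least $\frac\eta2|\nabla\mathcal L|^2$.

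It follows that step $k$ has length $O\big((\sqrt{\mathcal L_k}-\sqrt{\mathcal L_{k+1}})/\sqrt{m\lambda}\big)$. The whole path thus has length $O(|f^0-y|/\sqrt{m\lambda})$. By (22) it never leaves the ball, and the loss decreases geometrically to zero. ∎
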